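# The Complexity of Walk-Sum Estimation in Gaussian Graphical Models: Critical Dimensions Three and Six

Claude

*Autonomous unpublished manuscript*

***Abstract*— Many estimation algorithms for Gaussian graphical models, including Embedded Trees, block Gauss-Seidel, belief propagation and Gaussian elimination, add up walks without counting any walk twice. In this paper, we ask how fast any algorithm of this kind can be. We determine the answer for the thin-membrane model on a lattice of dimension $d\ge2$ with $N$ nodes and walk-summability margin $1/\kappa$, where $\kappa\le N^{2/d}$. The least number of operations is $N\kappa^{\alpha_d+o(1)}$, with $\alpha_2=\alpha_3=0$, $\alpha_4=1/2$, $\alpha_5=4/5$, and $\alpha_d=1$ for $d\ge6$. Thus walks can be summed at nearly linear cost up to dimension three, while from dimension six onward no walk-sum algorithm improves on the exponent of Gauss-Jacobi. The upper bound is attained by incomplete elimination in a random order, and extends to walk-summable models with bounded self-return walk-sums on graphs of polynomial growth. The lower bound allows arbitrary adaptive choices, and holds even if only half of the total walk-sum is required.**

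***Index Terms*— Gauss-Markov random fields, walk-sums, incomplete elimination, lower bounds, random walks, critical dimension.**

## I. Introduction

Estimation in a Gaussian graphical model amounts to solving a sparse linear system. In a walk-summable model, each entry of the solution is an absolutely convergent sum over walks in the graph [2]. This representation explains the behavior of belief propagation [2], of the Embedded Trees (ET) iteration [1, 3], and of feedback message passing [4].

Chandrasekaran, Johnson and Willsky [1] turned the representation into a template for designing algorithms. Sets of walks are built by disjoint unions and uniquely decomposable concatenations, so that nothing is overcounted, and convergence follows once every walk is eventually collected. They proved that a large family of non-stationary subgraph iterations fits this template, and they used the resulting freedom to speed up convergence. The template admits much more than subgraph iterations, however. This raises a question that appears not to have been asked: *what is the cost of the best algorithm that fits it?*

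Existing lower bounds concern exact computation or narrower classes of methods. Gaussian elimination is a walk-sum computation [5], and nested dissection is optimal among elimination orders on grids [6, 7]. Bounds for exact computation over semirings appear in [8, 9]. The closest argument to ours is that of Eppstein [10], who bounds the length of a schedule of edge relaxations containing a random path as a subsequence, on complete or specially constructed graphs. A walk-sum algorithm is harder to constrain, because it may discard walks and may precompute and reuse long-range shortcuts.

Outside the template, nearly linear solvers are known [11]. Kyng and Sachdeva [12] eliminate variables in random order, but they sample and re-weight the fill. Schäfer, Sullivan and Owhadi [13] analyze incomplete Cholesky factorization with a distance cutoff. Their guarantee for point variables requires an elliptic operator of order greater than $d$, which excludes the thin membrane for $d\ge2$.

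In this paper, we prove upper and lower bounds with matching exponents for the entire class of walk-sum algorithms. When the correlation length equals the side of the lattice, the costs are as follows, up to factors $N^{o(1)}$.

| Method | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| Gauss-Jacobi | $N^2$ | $N^{5/3}$ | $N^{3/2}$ | $N^{7/5}$ | $N^{1+2/d}$ |
| Nested dissection | $N^{3/2}$ | $N^2$ | $N^{9/4}$ | $N^{12/5}$ | $N^{3-3/d}$ |
| Best walk-sum algorithm | $N$ | $N$ | $N^{5/4}$ | $N^{33/25}$ | $N^{1+2/d}$ |

Our algorithm combines a random order, as in [12], with a distance cutoff, as in [13]. The cutoff is the distance that a walk diffuses before meeting a surviving node, which for $d\ge3$ is much larger than the spacing of those nodes. The use of random nodes to intercept long walks comes from [14, 15]. Our lower bound is an induction over length scales. Its main step moves two random walks in an adaptively chosen order, a device familiar from [16].

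Section II defines walk-sum algorithms, and Section III presents the elimination algorithm. Section IV studies which walks an arbitrary algorithm can capture. Section V derives the optimal exponents, and Section VI discusses what remains open. The longer proofs are collected in the appendix.

## II. Walk-Sums and Walk-Sum Algorithms

### A. Walk-summable models

Let $\mathcal G=(V,\mathcal E)$ have $N$ nodes. We wish to compute $\mu=J^{-1}h$, where $J=I-R$ and $R$ is symmetric and supported on the edges. A walk $w=w_0\cdots w_\ell$ has weight $\phi(w)=\prod_iR_{w_i,w_{i+1}}$. For a set $\mathcal U$ of walks, $\phi(\mathcal U)$, $\bar\phi(\mathcal U)$ and $\phi(h;\mathcal U)$ denote the sums of $\phi(w)$, $|\phi(w)|$ and $h_{w_0}\phi(w)$ over $\mathcal U$. We write $\mathcal W(u\to v)$ for the walks from $u$ to $v$, with $*$ standing for an arbitrary starting node.

Let $\bar R$ be the entrywise absolute value of $R$. We assume that $\varrho(\bar R)\le1-1/\kappa$ for some $\kappa\ge2$. The model is then walk-summable, and $\mu_t=\phi(h;*\to t)$ [2].

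### B. Walk-sum algorithms

**Definition 1:** A *walk-sum algorithm* is a finite sequence of walk-sets. Each set has a type $(u,v)$, with $u\in V\cup\{*\}$ and $v\in V$, and is contained in $\mathcal W(u\to v)$. Each set is one of the following:

1. The empty set, a hop $\{uv\}$ of type $(u,v)$, or a length-zero walk $\{v\}$ of type $(v,v)$ or $(*,v)$.
2. The union of two disjoint earlier sets of the same type.
3. A uniquely decomposable concatenation $\mathcal U\otimes\mathcal V$ of earlier sets of types $(u,v)$ and $(v,z)$. Its type is $(u,z)$.
4. The *closure* $\mathcal U^\circ$ of an earlier set of type $(v,v)$. This consists of all concatenations of zero or more walks of $\mathcal U$, and the decomposition must be unique.
5. The reversal of an earlier set of type $(u,v)$ with $u\in V$.

For each node $t$, one set $\mathcal X_t$ of type $(*,t)$ is the output, and $\widehat x_t=\phi(h;\mathcal X_t)$.

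Each set is stored as one number, namely $\phi(h;\cdot)$ for types $(*,v)$ and $\phi(\cdot)$ otherwise. Operations 2–4 are then addition, multiplication and $x\mapsto1/(1-x)$. The *solve cost* $S_2$ is the number of sets of types $(*,v)$. The other sets do not involve $h$, and their number is the *set-up cost* $S_1$.

Gaussian elimination and belief propagation have this form [2, 5]. So do the iterations of [1], started from zero, when their subgraph problems are solved by elimination. For an adaptive method we take the steps actually executed and charge nothing for choosing them.

The *deficit* at $t$ is $\Delta_t=\bar\phi(\mathcal W(*\to t)\setminus\mathcal X_t)$. We have $|\mu_t-\widehat x_t|\le\|h\|_\infty\Delta_t$, with equality when $R\ge0$ and $h$ is the all-ones vector.

### C. The thin-membrane model

The *membrane* is the model on the torus $\mathbb Z_n^d$, with $n\ge3$ and $\kappa\le n^2$, in which every edge has weight $(1-1/\kappa)/(2d)$. It is the normalized thin-membrane prior with equal measurement noise at every node. Its deficit $\Delta_t$ is exactly the algorithm's worst-case error at $t$ over all models with $|R_{u,v}|\le(1-1/\kappa)/(2d)$ and $\|h\|_\infty\le1$.

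In the membrane, $\bar\phi(*\to t)=\kappa$. We call an algorithm *half-complete* if $\sum_t\Delta_t\le N\kappa/2$.

Let $X$ be simple random walk on the torus, with law $\mathbb P_x$ from $x$ and law $\mathbb P$ from a uniform node. We use two standard estimates [17]:

$$\mathbb P_x(X_t=y)\le C(t^{-d/2}+1/N)\qquad(t\ge1),\tag{1}$$

$$\mathbb P_x\Big(\max_{t\le4a}\operatorname{dist}(X_t,x)>c_0\sqrt a\Big)\le\tfrac14\qquad(a\ge1).\tag{2}$$

For $t\le12n^2$, the term $1/N$ in (1) can be absorbed into the constant. Hence, for $d\ge3$ and integers $a\ge1$,

$$\sum_{a<t\le12n^2}\mathbb P_x(X_t=y)\le Ca^{1-d/2}.\tag{3}$$

All constants depend only on $d$, and in Theorem 1 also on $C_0$. The value of $C$ may change from line to line.

## III. Incomplete Elimination in Random Order

### A. The algorithm

The algorithm has parameters $m\ge1$, $A\ge1$ and $T\in\mathbb N$. Give the nodes independent labels $\theta_v$, uniform on $(0,1]$, and let $r(\theta)=\sqrt{A/\theta}$. Nodes with $\theta_v\le1/m$ are *hubs*. For a non-hub $v$, let

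$$\mathcal N_v=\{u:\theta_u<\theta_v,\ \operatorname{dist}(u,v)\le r(\theta_v)\}.$$

For a hub $v$, let $\mathcal N_v$ be the set of hubs within distance $r(1/m)$, including $v$.

Initially $\mathcal T(u,z)=\{uz\}$ if $\{u,z\}\in\mathcal E$, and $\mathcal T(u,z)=\emptyset$ otherwise. Also $\mathcal F(z)=\{z\}$, with type $(*,z)$. Empty terms below are skipped.

1) *Elimination.* Take the non-hubs $v$ in decreasing order of label. Set $\mathcal L_v=\mathcal T(v,v)^\circ$, and update

$$\mathcal T(u,z)\leftarrow\mathcal T(u,z)\cup\big(\mathcal T(u,v)\otimes\mathcal L_v\otimes\mathcal T(v,z)\big),\qquad u,z\in\mathcal N_v,$$

$$\mathcal F(z)\leftarrow\mathcal F(z)\cup\big(\mathcal F(v)\otimes\mathcal L_v\otimes\mathcal T(v,z)\big),\qquad z\in\mathcal N_v.$$

2) *Iteration.* For each hub $z$, set $\mathcal X_z=\mathcal X_z^{(T)}$, where $\mathcal X_z^{(0)}=\mathcal F(z)$ and

$$\mathcal X_z^{(k+1)}=\mathcal F(z)\cup\bigcup_{u\in\mathcal N_z}\mathcal X_u^{(k)}\otimes\mathcal T(u,z).$$

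3) *Back-substitution.* Take the non-hubs $v$ in increasing order of label, and set

$$\mathcal X_v=\Big(\mathcal F(v)\cup\bigcup_{u\in\mathcal N_v}\mathcal X_u\otimes\mathcal T(u,v)\Big)\otimes\mathcal L_v.$$

For $m=1$ this is the Gauss-Jacobi iteration.

### B. Walk-sum interpretation

For a walk $w$ and positions $i<j$, let $\theta_{ij}$ be the smallest label among $w_{i+1},\dots,w_{j-1}$, with $\theta_{ij}=1$ if $j=i+1$. Call $w$ *local* if $\operatorname{dist}(w_i,w_j)\le r(\theta_{ij})$ for all $i<j$.

**Proposition 1:** Steps 1–3 form a walk-sum algorithm. The set $\mathcal X_t$ contains every local walk that ends at $t$ and makes at most $T$ visits to hubs.

The proof is in Appendix A. In Appendix B we show that such walks carry nearly all of the weight, which gives the following result.

**Theorem 1:** Let $d\ge2$. Suppose that every ball of radius $r\ge1$ in $\mathcal G$ has at most $C_0r^d$ nodes, that $\varrho(\bar R)\le1-1/\kappa$, and that $\bar\phi(v\to v)\le g$ for all $v$. For any $0<\varepsilon\le1/2$ and $1\le m\le\kappa$, one can choose $A$ and $T$ so that $\mathbb E\Delta_t\le\varepsilon$ for every $t$, and

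$$\mathbb ES_1\le\Pi\,Nm^{\max(d-3,0)},\qquad\mathbb ES_2\le\Pi\,N\big(1+\kappa m^{d/2-3}\big),\tag{4}$$

where $\Pi=C\big(g\log^3(\kappa/\varepsilon)\big)^{d+1}$.

The edge weights need not be equal or of one sign. For the membrane, (1) gives $g=O(\log\kappa)$ when $d=2$ and $g=O(1)$ when $d\ge3$.

Informally, each of the $N/m$ hubs interacts with about $m^{d/2-1}$ others. Eliminating down to this density costs about $Nm^{d-3}$, which is nearly linear when $d\le3$. One hub iteration costs about $Nm^{d/2-2}$ and extends walks by about $m$ hops, which improves on Gauss-Jacobi when $d<6$.

## IV. The Walks Captured by an Arbitrary Algorithm

We now turn to lower bounds. In this section the model is the membrane, $d\ge4$, and

$$\gamma=\min(d-3,\ d/2).$$

Let $p_\ell$ be the $\mathbb P$-probability that $X[0,\ell]=X_0\cdots X_\ell$ belongs to an output set. Half-completeness says that

$$\sum_{\ell\ge0}\kappa^{-1}(1-1/\kappa)^\ell\,p_\ell\ge\tfrac12.$$

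The geometric weights outside $[\kappa/8,3\kappa]$ total at most $1/8+1/\kappa+e^{-3}$. For large $\kappa$, a half-complete algorithm therefore has a length $L$ with

$$\kappa/8\le L\le3\kappa,\qquad p_L\ge\tfrac14.\tag{5}$$

Let $Q$ be the least multiple of $40$ with $Q\ge\exp\sqrt{\log\kappa}$. We use the scales $a_k=Q^k$ for $0\le k\le k_*$, where $k_*$ is the largest $k$ with $Q^{k+1}\le L$. We take $\kappa$ large enough that $Q\ge256$ and $k_*\ge1$. Since $k_*+1\le2\log Q$, losing a constant factor at each scale costs only $Q^{O(1)}$ in total.

### A. Reduction to two lists

A *list* is a finite sequence, with repetitions allowed. A list $\Theta$ of triples $(u_j,v_j,z_j)$ of nodes generates walks as follows. Let $\mathcal P_0$ be the set of all hops. Obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by adding every concatenation $p\cdot q$ in which $p,q\in\mathcal P_{j-1}$, $p$ runs from $u_j$ to $v_j$, and $q$ runs from $v_j$ to $z_j$. Denote the final set by $\mathcal P(\Theta)$.

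**Proposition 2:** For every walk-sum algorithm there are a list $\Theta$ of at most $2S_1\lceil\log_2L\rceil$ triples and a list $\Gamma$ of at most $S_2$ pairs with the following property. Every output walk of length $L$ is a concatenation of walks in $\mathcal P(\Theta)$ whose endpoint pairs form a subsequence of $\Gamma$.

**Proof**: Go through the set-up steps in order. For a concatenation of types $(u,v)$ and $(v,z)$, append $(u,v,z)$ and $(z,v,u)$ to $\Theta$. For a closure at $v$, append $\lceil\log_2L\rceil$ copies of $(v,v,v)$. By induction, $\mathcal P(\Theta)$ contains each walk of length $1,\dots,L$ in a set-up set, together with its reversal.

Next go through the solve steps, and append $(v,z)$ to $\Gamma$ for each concatenation of types $(*,v)$ and $(v,z)$. A walk in a solve set begins with length zero and is extended only by these steps, in order. □

### B. Tracing a random walk

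Fix a set $\mathcal P$ of walks, called *pieces*, and a list $\Gamma$ of pairs. A *chain* is a sequence of times $t_0<\dots<t_q$ such that the walks $X[t_{i-1},t_i]$ are pieces and their endpoint pairs form a subsequence of $\Gamma$.

A *block* of scale $a$ is a segment $X[s,s+4a]$. It is *traced* by $\Gamma$ if some chain has $t_0\in[s+a,s+2a]$ and $t_q\in[s+3a,s+4a]$. We say that $K$ consecutive blocks are *traced in order* if $\Gamma$ can be cut into $K$ consecutive sublists, the $i$th of which traces the $i$th block.

If all pieces of a chain have length at most $a$, then any consecutive blocks of scale $a$ within $[t_0,t_q]$ are traced in order. Indeed, in each block one can use the part of the chain from its last time not after $s+2a$ to its first time not before $s+3a$.

**Definition 2:** A node $x$ is *$(a,f)$-resistant* for $\mathcal P$ if every list of at most $f$ pairs traces $X[0,4a]$ with $\mathbb P_x$-probability at most $1/2$.

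The next lemma, proved in Appendix C, is the main step. It shows that however a list is ordered, the local cost $f$ must be paid again for each region of space and each block of time.

**Lemma 1:** Let $f>0$, and let $Z$ be the set of nodes that are not $(a,f)$-resistant. Suppose that $X_0$ takes each value with probability at most $1/M$. Then $\Gamma$ traces the first $K$ blocks of scale $a$ in order with probability at most

$$\frac1K\sum_{i=0}^{K-1}\Pr(X_{4ai}\in Z)+\frac4K+C\sqrt{\frac{|\Gamma|\,a^{d/2}}{fKM}}.\tag{6}$$

This allows us to pass from one scale to the next.

**Lemma 2:** There is a constant $c_1>0$ with the following property. Let $Qa\le L$, let $Z$ be as in Lemma 1, and let $|\Gamma|\le c_1Q^{d/2+1}f$. Then

$$\mathbb P_x\big(\Gamma\text{ traces }X[0,4Qa]\big)\le\frac14+\mathbb P_x(\mathrm{Long})+\beta(x).\tag{7}$$

Here $\mathrm{Long}$ is the event that some piece $X[s,t]$ with $Qa\le s$ and $s+a<t\le4Qa$ has its endpoint pair in $\Gamma$, and

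$$\beta(x)=\frac4Q\sum_{i=0}^{Q/4-1}\mathbb P_x(X_{2Qa+4ai}\in Z).$$

**Proof**: If the large block is traced and $\mathrm{Long}$ fails, then the $K=Q/4$ blocks of scale $a$ filling $[2Qa,3Qa]$ are traced in order. Apply Lemma 1 from time $2Qa$, where (1) permits $M=(Qa)^{d/2}/C$. For small $c_1$, each of the last two terms of (6) is at most $1/8$. □

**Proposition 3:** There is a constant $c\in(0,1)$, with $c\le c_1$, such that for every $\mathcal P$ and $0\le k\le k_*$, all nodes are $(a_k,f_k)$-resistant, where

$$f_k=c^{k+1}(a_k/Q)^{\gamma+1}\ge Q^{-O(1)}a_k^{\gamma+1}.$$

**Proof**: The case $k=0$ holds because $f_0<1$. For the inductive step, note that

$$f_{k+1}=cQ^{\gamma+1}f_k\le c_1Q^{d/2+1}f_k,\qquad f_{k+1}\le c\,a_k^{d-2}.$$

Thus (7) applies, with $\beta=0$, to every list of at most $f_{k+1}$ pairs. Summing over these pairs and applying (3) to both $s$ and $t-s$ gives

$$\mathbb P_x(\mathrm{Long})\le f_{k+1}\big(Ca_k^{1-d/2}\big)^2\le C^2c.$$

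This is at most $1/4$ for small $c$. □

### C. The cost of long pieces

Proposition 3 holds even if every piece is supplied free of charge. In Appendix D we apply it to the set-up computation itself, to show that long pieces are expensive to produce.

**Proposition 4:** Let $1\le k\le k_*$, and let $B_k$ be the event that $X[0,Q^2a_k]$ has a sub-walk in $\mathcal P(\Theta)$ of length greater than $a_k$. Then

$$\mathbb P(B_k)\le Q^{O(1)}\frac{|\Theta|}{Na_k^\gamma}+2Q^3\,2^{-Q/10}.\tag{8}$$

## V. Complexity Analysis

If the set-up cost is small, then long pieces are rare, and Lemma 2 can be applied with its full gain $Q^{d/2+1}$ at all of the larger scales. Appendix E carries out this argument.

**Theorem 2:** Let $d\ge4$ and $\gamma=\min(d-3,d/2)$. There are constants $C$ and $\kappa_0$ such that the following holds for $\kappa_0\le\kappa\le n^2$, with $\eta=\exp(-C\sqrt{\log\kappa})$. For every half-complete walk-sum algorithm on the membrane and every $1\le m\le\kappa$,

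$$S_1\ge\eta\,Nm^\gamma\qquad\text{or}\qquad S_2\ge\eta\,N\kappa\,m^{\gamma-d/2}.\tag{9}$$

Moreover, whatever the value of $S_1$,

$$S_2\ge\eta\,N\kappa^{1+\gamma-d/2}.\tag{10}$$

For $d=4,5$, the exponents in (4) and (9) agree for every $m$. Random elimination therefore attains the whole trade-off between set-up cost and solve cost. Optimizing over $m$ answers our question.

**Theorem 3:** Fix $d\ge2$ and let $\kappa\to\infty$. Uniformly in $n\ge\sqrt\kappa$, the least total cost $S_1+S_2$ of a half-complete walk-sum algorithm on the membrane is $N\kappa^{\alpha_d+o(1)}$. The least solve cost, with unlimited set-up, is $N\kappa^{\alpha'_d+o(1)}$. The exponents are:

| | $d=2,3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|
| $\alpha_d$ | $0$ | $1/2$ | $4/5$ | $1$ |
| $\alpha'_d$ | $0$ | $0$ | $1/2$ | $1$ |

**Proof**: Apply Theorem 1 with $\varepsilon=1/8$. By Markov's inequality, some labeling makes each of $S_1$, $S_2$ and $\sum_t\Delta_t$ at most four times its expectation, and the resulting algorithm is half-complete. For the total cost, take $m=\kappa$ if $d\le3$, $m=\kappa^{2/d}$ if $d=4,5$, and $m=1$ if $d\ge6$. For the solve cost, take $m=\kappa$ if $d\le5$ and $m=1$ otherwise.

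Conversely, $S_2\ge N$ because there are $N$ outputs. For $d\ge4$ and $m=\kappa^{2/d}$, both bounds in (9) equal $\eta N\kappa^{2\gamma/d}$, and $2\gamma/d=\alpha_d$. The exponent in (10) is $\alpha'_d$. □

High accuracy does not change these exponents, since Theorem 1 reaches expected deficit $\varepsilon$ at a price polynomial in $\log(\kappa/\varepsilon)$.

For comparison, conjugate gradients reduces the energy-norm error by a constant factor in $O(N\sqrt\kappa)$ operations, and the solvers of [11, 12] have nearly linear cost. When $\kappa$ is a power of $N$, every walk-sum algorithm is thus polynomially slower than the former for $d\ge5$, and than the latter for $d\ge4$.

## VI. Conclusion

We have determined the cost of the rule that no walk be counted twice. On the membrane, the rule costs only logarithmic factors in two and three dimensions. In six or more dimensions it forces the Gauss-Jacobi exponent, regardless of adaptivity or precomputation.

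Our results concern exponents. The logarithmic factor in Theorem 1 is large, and we make no claim about practical running times. It is open whether the factor $\eta$ in Theorem 2 can be replaced by an inverse power of $\log\kappa$. The lower bound does not cover methods that use cancellation or that re-weight sampled walks. It would also be of interest to know whether every planar walk-summable model admits a nearly linear walk-sum algorithm, with no assumption on growth or self-return walk-sums.

## Appendix

### A. Proof of Proposition 1

Sub-walks of local walks are local. During step 1 we maintain two invariants for nodes $u,z$ that have not been eliminated.

- $\mathcal T(u,z)$ consists of positive-length walks from $u$ to $z$ whose interior positions are all at eliminated nodes, and it contains every local walk of this kind.
- $\mathcal F(z)$ consists of walks ending at $z$ whose other positions are all at eliminated nodes, and it contains every local walk of this kind.

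When $v$ is eliminated, the newly eligible walks are those passing through $v$, so they are distinct from the old ones. Each splits uniquely at its visits to $v$ into previously eligible walks. The interior labels of these parts exceed $\theta_v$. If the walk is local, its endpoint $z$, and also $u$ in the case of $\mathcal T$, therefore lie in $\mathcal N_v$. The invariants are preserved.

In step 2, a walk ending at a hub either has no earlier visit to a hub or splits uniquely at the last such visit. Hence the unions are disjoint and the concatenations are uniquely decomposable. In a local walk, consecutive visits to hubs are within distance $r(1/m)$. By induction, $\mathcal X_z^{(k)}$ contains every local walk to $z$ with at most $k+1$ visits to hubs.

In step 3, split a walk ending at $v$ at its last position with label below $\theta_v$, if there is one, and then at all subsequent visits to $v$. This is the only decomposition that the formula can produce. For a local walk, the node at that last position lies in $\mathcal N_v$. Induction in increasing order of label completes the proof. □

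### B. Proof of Theorem 1

Let $\Lambda$ be a sufficiently large constant multiple of $\log(\kappa/\varepsilon)$, and set

$$L_0=\lceil\kappa\Lambda\rceil,\quad\lambda=\lceil g\Lambda\rceil,\quad A=2\lambda\Lambda^2,\quad T=\big\lceil\lambda\big(2(L_0+1)/m+\Lambda\big)\big\rceil.$$

Call a walk *regular* if its length is at most $L_0$, it visits no node more than $\lambda$ times, and $\operatorname{dist}(w_i,w_j)^2\le\Lambda(j-i)$ for all $i<j$.

*Irregular walks ending at $t$.* The entry $(\bar R^\ell)_{s,t}$ is at most $e^{-\ell/\kappa}$, and it vanishes if $\operatorname{dist}(s,t)>\ell$. Hence $W=\max_t\bar\phi(*\to t)\le C\kappa^{d+1}$, and walks longer than $L_0$ have absolute weight at most $C\kappa^{d+1}e^{-\Lambda/2}$.

The first-return walks at $v$ have absolute weight $1-1/\bar\phi(v\to v)\le1-1/g$. Thus the walks that visit some node more than $\lambda$ times have absolute weight at most

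$$\sum_vW(1-1/g)^\lambda\,\bar\phi(v\to t)\le W^2e^{-\Lambda}.$$

For the distance condition we use Carne's argument [18]. If $\xi$ is a sum of $\ell$ independent uniform signs, then $x^\ell$ is the expectation of the Chebyshev polynomial of degree $|\xi|$ at $x$. Evaluated at $\bar R$, that polynomial has norm at most one, and its $(u,v)$ entry vanishes if $|\xi|<\operatorname{dist}(u,v)$. Therefore

$$(\bar R^\ell)_{u,v}\le2\exp\big(-\operatorname{dist}(u,v)^2/(2\ell)\big).$$

Sum over the length $\ell\le L_0$ and the endpoints of an offending sub-walk, and over the parts before and after it. The resulting weight is at most $2C_0L_0^{d+1}W^2e^{-\Lambda/2}$.

*Regular walks.* Fix a regular walk and positions with $j-i=\ell$. Locality can fail at $(i,j)$ only if $\theta_{ij}>2\lambda\Lambda/\ell$, which requires $\ell>2$. The interior then contains at least $\ell/(2\lambda)$ distinct nodes, so the probability of failure is at most $e^{-\Lambda}$.

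The number $n_h$ of distinct hubs on the walk satisfies $\mathbb Ee^{n_h}\le e^{2(L_0+1)/m}$. Hence the walk makes more than $T$ visits to hubs with probability at most $e^{-\Lambda}$. By Proposition 1, it is missed with probability at most $(L_0^2+1)e^{-\Lambda}$. Altogether,

$$\mathbb E\Delta_t\le C(\kappa\Lambda)^{3d+3}e^{-\Lambda/2}\le\varepsilon.$$

*Cost.* Initialization costs $O(N)$. A non-hub $v$ contributes $O(1+|\mathcal N_v|^2)$ to $S_1$ and $O(1+|\mathcal N_v|)$ to $S_2$. Given $\theta_v=\theta$, the size $|\mathcal N_v|$ is binomial, with mean at most $C_0A^{d/2}\theta^{1-d/2}$. This upper bound is at least one. Similarly, one hub iteration has expected cost at most $CNA^{d/2}m^{d/2-2}$. Consequently

$$\mathbb ES_1\le CNA^d\Big(1+\int_{1/m}^1\theta^{2-d}\,d\theta\Big),$$

$$\mathbb ES_2\le CNA^{d/2}\Big(1+\int_{1/m}^1\theta^{1-d/2}\,d\theta+Tm^{d/2-2}\Big).$$

Now (4) follows from $\int_{1/m}^1\theta^{-p}\,d\theta\le m^{\max(p-1,0)}\log m$, together with $T\le CA\kappa/m$, $m\le\kappa$ and $\log m\le A\le4g\Lambda^3$. □

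### C. Proof of Lemma 1

Let $(u_j,v_j)$ be the $j$th pair of $\Gamma$, which we may assume is nonempty. Let $p$ be the probability to be bounded, and let $\beta$ be the first term of (6). Put $Y_i=X_{4ai}$, $r=c_0\sqrt a$ and $F=\lfloor f\rfloor+1$. Block $i$ runs from $Y_i$ to $Y_{i+1}$.

Set $\tau_0=0$. Let $\tau_{i+1}$ be the least $j$ such that the sublist indexed by $(\tau_i,j]$ traces block $i$, with $\tau_{i+1}=\infty$ if there is none. Then $\tau_i$ is determined by $X[0,4ai]$. If the first $K$ blocks are traced in order, then $\tau_K<\infty$.

*One walk passes many indices.* Call block $i$ *live* if $\tau_i<\infty$ and $Y_i\notin Z$. Let $D_i$ consist of the first $F$ indices $j>\tau_i$ with $\operatorname{dist}(u_j,Y_i)\le r$, or of all such indices if there are fewer. Call a live block *slow* if it stays within distance $r$ of $Y_i$ and is not traced by the first $\min(F-1,|D_i|)$ pairs indexed by $D_i$.

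These pairs are determined by the past. By (2), resistance and the Markov property, a live block is slow with conditional probability at least $1/4$.

A chain in a slow block can use only pairs with $\operatorname{dist}(u_j,Y_i)\le r$. So if $|D_i|<F$, then $\tau_{i+1}=\infty$, which happens for at most one slow block. If $|D_i|=F$, then $D_i\subseteq(\tau_i,\tau_{i+1}]$. Let $H$ be the union of $D_i$ over the slow blocks $i<K$ with $|D_i|=F$. This union is disjoint, so

$$\mathbb E|H|\ge F\big(K(p-\beta)/4-1\big).\tag{11}$$

*Two walks share few indices.* Take an independent copy of the walk, marked by primes. Suppose that blocks $i$ and $i'$ contribute a common index $j$ to $H$ and $H'$. Then

$$\operatorname{dist}(Y_{i+1},Y'_{i'+1})\le4r,\qquad\max(\tau_i,\tau'_{i'})<j\le\min(\tau_{i+1},\tau'_{i'+1}).\tag{12}$$

Reveal the two walks one block at a time, starting from the state $(0,0)$. From state $(k,k')$, move to $(k+1,k')$ if $\tau_k\le\tau'_{k'}$, and to $(k,k'+1)$ otherwise. By (12), the second walk moves at every state $(i+1,k')$ with $k'\le i'$, and the first moves at every state $(k,i'+1)$ with $k\le i$. The process therefore visits $(i+1,i'+1)$, and it does so within $2K$ moves.

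Each choice depends only on blocks already revealed, and a block's displacement is symmetric in distribution. Hence the difference $Y_k-Y'_{k'}$, as a function of the number of moves, is a random walk on the torus. Its initial point masses are at most $1/M$, and this remains true after each move. The expected number of moves, among the first $2K$, that leave the two walks within distance $4r$ is thus at most $2K(8r+1)^d/M$.

Each pair of blocks shares at most $F$ indices. By independence and the Cauchy-Schwarz inequality,

$$\frac{(\mathbb E|H|)^2}{|\Gamma|}\le\sum_j\Pr(j\in H)^2=\mathbb E|H\cap H'|\le\frac{2KF(8r+1)^d}{M}.$$

Combining this with (11) and $F\ge f$ gives (6). □

### D. Proof of Proposition 4

Put $a=a_k$ and $b=a/Q$. A sub-walk in $\mathcal P(\Theta)$ has a binary parse tree whose leaves are hops. An internal vertex that splits $[s,t]$ at $y$ carries an index $j$ with $\Theta_j=(X_s,X_y,X_t)$, and indices increase strictly toward the root. On $B_k$, by passing to a minimal subtree of length greater than $a$, we obtain a tree whose root interval $[s,t]$ has $a<t-s\le2a$.

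*Case 1: some vertex has two children longer than $b$.* Sum over its triple and its starting time, and apply (3) to both children. The probability of this case is at most

$$|\Theta|\,\frac{Q^2a}{N}\,\big(Cb^{1-d/2}\big)^2\le Q^{O(1)}\frac{|\Theta|}{Na^{d-3}},$$

and $d-3\ge\gamma$.

*Case 2: there is no such vertex.* Descend from the root, always entering a longest child, until first reaching an interval $[s_0,t_0]$ of length at most $b$. Every discarded child has length at most $b$. Either those discarded on the right or those discarded on the left have total length greater than $(a-b)/2$. Reversing time and reversing each triple exchanges these possibilities and preserves $\mathbb P$. We may therefore treat the first and double the bound.

The children discarded on the right are intervals $[t_{i-1},t_i]$ with $t_0<\dots<t_q=t$. They are attached by triples $(X_{s_i},X_{t_{i-1}},X_{t_i})$ with $s\le s_i<t_0$, and the indices of these triples increase with $i$. Let $\sigma$ be the least multiple of $b$ with $\sigma\ge t_0$. Then

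$$t-\sigma>(Q-3)b/2\ge4b\cdot Q/10,\qquad s\ge\sigma-2a.$$

Form a list $\Gamma_\sigma$ by keeping the triples $(u,v,z)$ of $\Theta$ for which $u$ is visited during $[\max(0,\sigma-2a),\sigma)$, and deleting their first entries. The times $t_i$ form a chain for $\Gamma_\sigma$, with pieces of length at most $b$. Hence $\Gamma_\sigma$ traces each of the $Q/10$ blocks of scale $b$ that follow time $\sigma$.

Now fix a value of $\sigma$. The list $\Gamma_\sigma$ is determined by $X[0,\sigma]$, and $\mathbb E|\Gamma_\sigma|\le2a|\Theta|/N$. If $|\Gamma_\sigma|\le f_{k-1}$, then by Proposition 3 each successive block is traced with conditional probability at most $1/2$. All of the blocks are therefore traced with probability at most

$$\frac{2a|\Theta|}{Nf_{k-1}}+2^{-Q/10}.$$

There are at most $Q^3$ values of $\sigma$, and $f_{k-1}\ge Q^{-O(1)}a^{\gamma+1}$. This proves (8). □

### E. Proof of Theorem 2

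Take $L$ from (5), take $\Theta$ and $\Gamma$ from Proposition 2, and use $\mathcal P(\Theta)$ as the set of pieces. For large $\kappa$ we have $|\Theta|\le QS_1$. Write $a=a_{k_*}$, so that $\kappa/(8Q^2)\le a\le L/Q$. Let $k_0$ be the largest $k\le k_*$ with $a_k\le Qm$. Then $k_0\ge1$ and $m/(8Q^2)\le a_{k_0}\le Qm$.

Suppose that $S_1\le Q^{-C_1}Nm^\gamma$. Recall that $8^{k_*}\le Q^{O(1)}$. If the constant $C_1$ and then $\kappa_0$ are large enough, Proposition 4 gives

$$\mathbb P(B_k)\le\delta:=8^{-k_*-2}\qquad(k_0\le k\le k_*).$$

For $k$ in this range, define

$$\tilde f_k=f_{k_0}\big(cQ^{d/2+1}\big)^{k-k_0},$$

and let $\zeta_k$ be the fraction of nodes that are not $(a_k,\tilde f_k)$-resistant. Proposition 3 gives $\zeta_{k_0}=0$.

Apply Lemma 2 at scale $a_k$, for $k_0\le k<k_*$. For every list, the event $\mathrm{Long}$ is contained in $B_k$. A node $x$ that is not $(a_{k+1},\tilde f_{k+1})$-resistant must therefore satisfy $\mathbb P_x(B_k)+\beta(x)>1/4$. The average of the left side over $x$ is at most $\delta+\zeta_k$. Markov's inequality gives $\zeta_{k+1}\le4(\delta+\zeta_k)$, and hence $\zeta_k\le8^k\delta\le1/64$.

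If $X[0,L]$ is an output walk and $B_{k_*}$ fails, then $\Gamma$ traces the first $Q/4$ blocks of scale $a$ in order. By (5) and Lemma 1 with $M=N$,

$$\frac14\le\delta+\zeta_{k_*}+\frac{16}{Q}+C\sqrt{\frac{S_2\,a^{d/2}}{\tilde f_{k_*}N}}.\tag{13}$$

The first three terms total at most $1/8$. Moreover,

$$\tilde f_{k_*}\ge Q^{-O(1)}a_{k_0}^{\gamma+1}(a/a_{k_0})^{d/2+1}.$$

Since $\gamma\le d/2$, we obtain

$$S_2\ge Q^{-O(1)}N\,a\,a_{k_0}^{\gamma-d/2}\ge Q^{-O(1)}N\kappa\,m^{\gamma-d/2}.$$

As $\log Q=O(\sqrt{\log\kappa})$, this proves (9).

For (10), make no assumption on $S_1$. By (3), the probability that $X[0,L]$ has a sub-walk longer than $a$ with endpoint pair in $\Gamma$ is at most $CS_2La^{1-d/2}/N$. If this quantity exceeds $1/16$, then $S_2\ge Q^{-O(1)}N\kappa^{d/2-2}$, which implies (10) because $\gamma\le d-3$. Otherwise, by Proposition 3, inequality (13) holds with $1/16$, $0$ and $f_{k_*}$ in place of $\delta$, $\zeta_{k_*}$ and $\tilde f_{k_*}$. It then gives $S_2\ge Q^{-O(1)}N\kappa^{1+\gamma-d/2}$. □
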